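\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\df}{\,\mathrm d}
\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
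\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Mixed Observability of Degenerate Waves on a Cylinder from Complementary Sets: the Sharp Worst-Case Loss of Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\vp_{tt}=\vp_{\theta\theta}+(r^\alpha\vp_r)_r$, $0\le\alpha<2$, on $\T\times(0,1)$, with a Dirichlet condition at the top and a Neumann condition at the bottom. Given a measurable set $S\subset\T$ of positive measure, we observe the velocity on $S\times(0,1)$ and the normal derivative on $(\T\setminus S)\times\{1\}$. Let $L=2/(2-\alpha)$, and let $\ell$ be the length of the longest arc meeting $S$ in a null set. For $T>\sqrt{\ell^2+4L^2}$ we prove observability with a loss of $1/2$ derivative. If also $T>4L$, the loss drops to $1/4$. Both exponents and the threshold $4L$ are optimal over this class of sets: for some open sets $S$, no loss below $1/4$ is possible in any time, and no loss below $1/2$ is possible for $T\le4L$. If $\ell>0$ and $T<\sqrt{\ell^2+4L^2}$, no finite loss suffices. The exponent $1/4$ comes from diffraction between two consecutive reflections.
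\end{abstract}

\tableofcontents

\section{Introduction}\label{S1}

The subject of this paper is a wave equation on the cylinder $\Omega=\T\times(0,1)$ whose radial coefficient may vanish at the bottom. It is observed partly on the top boundary $\Gamma=\T\times\{1\}$ and partly in the interior, and we determine the price of exchanging the first kind of observation for the second. By duality \cite{Lions}, a loss of derivatives in an observability inequality corresponds to extra regularity required of the data to be controlled.

Degenerate wave equations on an interval were treated in \cite{ACL,Gueye}. On the cylinder, Yang and Zhong \cite{YZ} proposed a mixed inequality, in which the energy is bounded by the normal derivative on all of $\Gamma$ and by the solution on a narrow vertical strip. These two observations overlap. Indeed, the cut-off used in \cite{YZ} vanishes on the middle of the strip, so the normal derivative there never enters the argument. This suggests the most economical version of their inequality: split the circle into a set $S$ and its complement, observe the interior over $S$, and observe the boundary only over $\T\setminus S$. Every vertical ray is then observed in exactly one way.

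For general $S$ this problem lies outside the theory of Bardos, Lebeau and Rauch \cite{BLR}, since both $S$ and its complement may have empty interior. The closest results on rough observation sets concern interior observation or damping, and assume a uniform condition on rays together with some regularity. Examples are the work of Humbert, Privat and Tr\'elat \cite{HPT}, of Burq and G\'erard \cite{BG} on polygons, and of Jaye and Sethi \cite{JS} on dampings with Sobolev regularity. For measurable sets depending on time, Niu, Wang and Xiang \cite{NWX} and Xiang \cite{Xiang} showed that a condition on rays is not sufficient. In our problem there is in general no uniform condition on rays at all. A nearly vertical ray may reflect many times at points over $S$, and spend almost no time in $S\times(0,1)$.

Our main result is that diffraction limits the resulting loss, whatever the set $S$. A wave of frequency $\la$ can be focused, at one reflection, into an arc of length about $\la^{-1}$. To be confined at two consecutive reflections, it needs arcs of total length about $\la^{-1/2}$, and the strips below these arcs then see a fraction $\la^{-1/2}$ of its energy. We prove that no measurable set behaves worse than these two examples. The first gives a loss of $1/2$ derivative, as in the trace theorem. The second gives a loss of $1/4$. We have not found this result in the literature even for the classical wave equation, which we include as the case $\alpha=0$.

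The equation is
\begin{equation}\label{eq}
\begin{cases}
\pt_{tt}\vp-\Div(A\nabla\vp)=0 &\text{in }\Omega\times(0,T),\\
\vp=0 &\text{on }\Gamma\times(0,T),\\
r^\alpha\pt_r\vp=0 &\text{on }\Gamma^*\times(0,T),\\
\vp(0)=\vp^0,\quad \pt_t\vp(0)=\vp^1 &\text{in }\Omega.
\end{cases}
\end{equation}

\begin{assumption}[Assumptions and notation]\label{H}
Let $\T=\R/2\pi\Z$, $\Gamma^*=\T\times\{0\}$ and $z=(\theta,r)$. Let $\alpha\in[0,2)$, $w=r^\alpha$, $A=\diag(1,w)$ and
\[
L=\int_0^1r^{-\alpha/2}\df r=\frac2{2-\alpha}.
\]
Let $S\subset\T$ be measurable, with $|S|>0$. Put
\begin{gather*}
\omega_S=S\times(0,1),\qquad \Gamma_S=(\T\setminus S)\times\{1\},\\
\ell(S)=\sup\{|J|\colon J\text{ is an arc and }|J\cap S|=0\},\qquad T_S=\sqrt{\ell(S)^2+4L^2}.
\end{gather*}
Let $\cA=-\Div(A\nabla\,\cdot\,)$ with the boundary conditions in \eqref{eq}. For $s\ge0$, put
\begin{align*}
E_{-s}(\vp)&=\tfrac12\|\cA^{(1-s)/2}\vp^0\|_{L^2(\Omega)}^2+\tfrac12\|\cA^{-s/2}\vp^1\|_{L^2(\Omega)}^2,\\
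\cO_T(\vp)&=\iint_{\Gamma_S\times(0,T)}|\pt_r\vp|^2\df\theta\df t+\iint_{\omega_S\times(0,T)}|\pt_t\vp|^2\df z\df t.
\end{align*}
\end{assumption}

Thus $E_0$ is the energy. Observability with a loss of $s$ derivatives is the inequality
\begin{equation}\label{obs}
E_{-s}(\vp)\le C\,\cO_T(\vp)\quad\text{for all finite energy solutions of \eqref{eq}},
\end{equation}
where $C$ may depend on $\alpha$, $S$, $T$ and $s$.

\begin{theorem}\label{T1}
Under Assumption \ref{H}, let $T>T_S$. Then \eqref{obs} holds with $s=1/2$. If in addition $T>4L$, then \eqref{obs} holds with $s=1/4$.
\end{theorem}

\begin{theorem}\label{T2}
Under Assumption \ref{H}, the following hold.

(i) Every nonempty open arc $J$ contains a nonempty open set $Z$ with this property. Whenever $S\cap J=Z$, inequality \eqref{obs} fails for all $s<1/4$ and $T>0$, and it fails for all $s<1/2$ if $T\le4L$.

(ii) If $\ell(S)>0$ and $T<T_S$, then \eqref{obs} fails for every $s$, even when $\Gamma_S$ is replaced by $\Gamma$.

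Both statements remain true when the integrand $|\pt_t\vp|^2$ in $\cO_T$ is replaced by the larger integrand $|\vp|^2+|\pt_t\vp|^2+A\nabla\vp\cdot\nabla\overline\vp$ used in \cite{YZ}.
\end{theorem}

The open set $S=Z\cup(\T\setminus\overline J)$ has $\ell(S)\le|J|$, so $T_S$ is as close to $2L$ as we wish when $J$ is short. The two theorems therefore determine the worst-case loss.

\begin{corollary}\label{C1}
Let $\alpha\in[0,2)$ and $T>2L$. The least $s$ such that \eqref{obs} holds for every measurable $S$ with $|S|>0$ and $T_S<T$ is
\[
s=\frac12\quad\text{if }\ \frac4{2-\alpha}<T\le\frac8{2-\alpha},\qquad\qquad
s=\frac14\quad\text{if }\ T>\frac8{2-\alpha}.
\]
\end{corollary}

\begin{remark}
(1) In Theorem \ref{T2} (i), $\omega_S$ may be the strip of \cite{YZ} together with an open set of arbitrarily small measure. So the boundary observation above the interior region cannot in general be dropped for free, however long one observes.

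(2) The time $T_S$ is the one predicted by rays. The inequality in \cite[Theorem 1.3]{YZ} is stated for all $T>\sqrt2/(2-\alpha)$, with $S$ an arc of length $8\de_0$. By Theorem \ref{T2} (ii), this threshold needs correction: that inequality fails for
\[
\frac{\sqrt2}{2-\alpha}<T<\Big((2\pi-8\de_0)^2+\frac{16}{(2-\alpha)^2}\Big)^{1/2}.
\]
We do not use that theorem.

(3) A particular set $S$ may allow a smaller loss than the one in Corollary \ref{C1}. We make no claim about $T=T_S$.
\end{remark}

The proof of Theorem \ref{T1} sorts waves by their angular speed. For each dyadic range of speeds, $S$ is cut into three parts. The first is thin at the scale of the wavelength, and carries little of the normal derivative. The second has enough measure for the interior observation to control the normal derivative above it. The third is so small that a wave cannot concentrate on it at two consecutive reflections.

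Several ideas are borrowed. The smallness of the Fourier transform between two small sets is the uncertainty principle of Donoho and Stark \cite{DS}, and the use of Schur's test on thin sets at many scales goes back to Shubin, Vakilian and Wolff \cite{SVW}. Uncertainty principles were used to observe the Schr\"odinger equation at two times by Wang, Wang and Zhang \cite{WWZ}. Our examples are beams in the spirit of Ralston \cite{Ralston}, placed in disjoint angular sectors as in \cite{Xiang}. Low frequencies are handled by Haraux's argument \cite{Haraux}.

Section \ref{S2} describes the spectrum and the propagation of waves with nearly constant frequency. Section \ref{S3} begins with the examples that prove Theorem \ref{T2}. It then gives the decomposition of $S$, the dispersive argument, and the proof of Theorem \ref{T1}.

\section{Preliminary results}\label{S2}

We work with complex solutions. Taking real and imaginary parts shows that this does not affect \eqref{obs}. For $\theta\in\T$, we write $|\theta|$ for the distance to $0$.

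\subsection{Solution spaces and spectrum}

As in \cite{YZ}, $H^1_\Gamma(\Omega;w)$ is the closure of the smooth functions on $\overline\Omega$ that vanish near $\Gamma$, for the norm $(\int_\Omega|u|^2+A\nabla u\cdot\nabla\overline u\df z)^{1/2}$. The operator $\cA$ is the self-adjoint operator associated with the form $\int_\Omega A\nabla u\cdot\nabla\overline u\df z$ on this space. Finite energy solutions are those with data in $H^1_\Gamma(\Omega;w)\times L^2(\Omega)$. They are defined for all $t\in\R$.

Let $\nu=(\alpha-1)/(2-\alpha)\ge-1/2$, and let $j_{\nu,k}$, $k\ge1$, be the positive zeros of the Bessel function $J_\nu$. The substitution $y=r^{1/L}$ turns the radial eigenvalue problem into Bessel's equation; compare \cite{Gueye}. By the theory of Fourier--Bessel series \cite[Chapter XVIII]{Watson}, the functions
\[
\phi_k(r)=\frac{\sqrt{2/L}}{J_\nu'(j_{\nu,k})}\,r^{(1-\alpha)/2}J_\nu(j_{\nu,k}r^{1/L})
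\]
form an orthonormal basis of $L^2(0,1)$. With $\mu_k=j_{\nu,k}/L$, they satisfy the boundary conditions and
\[
-(r^\alpha\phi_k')'=\mu_k^2\phi_k,\qquad \phi_k'(1)=\sqrt{2/L}\,\mu_k.
\]
McMahon's expansion \cite[\S15.53]{Watson} gives a real number $\beta$ and, for each $N$, a polynomial $q_N$ with $q_N(0)=0$, such that
\begin{equation}\label{McM}
\mu_k=\widetilde\mu_k+q_N(1/\widetilde\mu_k)+O(k^{-N}),\qquad \widetilde\mu_k=\frac{\pi(k+\beta)}L.
\end{equation}
In particular, $\inf_k(\mu_{k+1}-\mu_k)>0$.

Put $\la_{nk}=(n^2+\mu_k^2)^{1/2}$ for $n\in\Z$. Every solution has an expansion
\begin{equation}\label{exp}
\vp=\sum_{\pm,n,k}b_{nk}^\pm e^{i(n\theta\pm\la_{nk}t)}\phi_k(r),\qquad
E_{-s}(\vp)=2\pi\sum_{\pm,n,k}\la_{nk}^{2-2s}|b^\pm_{nk}|^2.
\end{equation}
For each bounded interval $I$ we have the hidden regularity estimate
\begin{equation}\label{hid}
\iint_{\Gamma\times I}|\pt_r\vp|^2\df\theta\df t\le C(1+|I|)E_0(\vp).
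\end{equation}
Its usual proof \cite{Lions,YZ} uses a multiplier supported near $\Gamma$, and applies to every $\alpha\in[0,2)$.

We shall also need the estimates of Kusmin--Landau and van der Corput \cite[Theorems 2.1 and 2.2]{GK}.

\begin{lemma}\label{L-vdC}
Let $f$ be a real $C^2$ function on a bounded interval $J$, and let $\Sigma=\sum_{n\in J\cap\Z}e^{if(n)}$.

(i) If $f'$ is monotone and $\dist(f',2\pi\Z)\ge d>0$ on $J$, then $|\Sigma|\le C/d$.

(ii) If $0<d\le1$ and $d\le|f''|\le C_0d$ on $J$, then $|\Sigma|\le C(C_0)\,(|J|d^{1/2}+d^{-1/2})$.
\end{lemma}

\subsection{Packets}

Let $\la$ be large, and put $\Delta=\la^{1/20}$. A \emph{packet of frequency $\la$} is a solution
\[
u=\sum_{\la-\Delta\le\la_{nk}\le\la}a_{nk}e^{i(n\theta+\la_{nk}t)}\phi_k(r)=\sum_{\mu_k\le\la}u_k(\theta,t)\phi_k(r).
\]
We write $\|a\|^2=\sum_{n,k}|a_{nk}|^2$, $\|a_k\|^2=\sum_n|a_{nk}|^2$ and $\|a^n\|^2=\sum_k|a_{nk}|^2$. The normalized trace of $u$ is
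\[
g=\la^{-1}\pt_ru|_{r=1}=\sum_kc_ku_k=\sum_ng_n(t)e^{in\theta},\qquad c_k=\sqrt{2/L}\,\frac{\mu_k}\la.
\]
By \eqref{hid},
\begin{equation}\label{hid2}
\|g\|_{L^2(\T\times I)}\le C_I\|a\|.
\end{equation}
Put $n_k=(\la^2-\mu_k^2)^{1/2}$ and $v_k=n_k/\la$. The indices of a packet satisfy $0\le n_k^2-n^2\le2\la\Delta$, and hence
\begin{equation}\label{nk}
0\le n_k-|n|\le\min\big\{2\Delta/v_k,\ (2\la\Delta)^{1/2}\big\}.
\end{equation}

The next lemma says that $u_k$ consists of two waves that travel around the cylinder with speed $v_k$. Define
\[
f_k^\pm(y)=\sum_{\pm n>0}a_{nk}e^{i(n\mp n_k)y},\qquad m_k(\theta,t)=\sum_\pm|f_k^\pm(\theta\pm v_kt)|^2.
\]
The functions $|f_k^\pm|$ are $2\pi$-periodic.

\begin{lemma}\label{L-tr}
Fix a bounded interval $I$ and $C_0\ge1$. For large $\la$, for $v_k\ge\frac12\la^{-1/4}$ and for $t\in I$, we have
\begin{equation}\label{tr1}
|u_k|^2\le Cm_k+C\la^{-1/2}\|a_k\|^2.
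\end{equation}
If moreover $Q$ is an arc with $C_0^{-1}\le n_k|Q|\le C_0$ and $|S\cap Q|\ge\de|Q|$, where $\de\in(0,1]$, then
\begin{equation}\label{tr2}
\int_{S\cap Q}m_k\df\theta\le C\de^{-2}\int_{S\cap Q}\big(|u_k|^2+\la^{-1/2}\|a_k\|^2\big)\df\theta.
\end{equation}
The constant $C$ depends only on $I$ and $C_0$.
\end{lemma}

\begin{proof}
By \eqref{nk}, $n_k-|n|\le4\Delta\la^{1/4}$. So $u_k$ has $O(\Delta\la^{1/4})$ terms, none of them with $n=0$. The second derivative of $x\mapsto(x^2+\mu_k^2)^{1/2}$ is at most $2/\la$ on $[|n|,n_k]$. Therefore
\[
\la_{nk}=\la+v_k(|n|-n_k)+O(\Delta^2\la^{-1/2}).
\]
We also have $(n_k-|n|)/n_k=O(\Delta\la^{-1/2})$. Since $(\Delta\la^{1/4})^{1/2}\Delta^2\la^{-1/2}=\la^{-1/4}$, the Cauchy--Schwarz inequality gives
\begin{gather}
u_k(\theta,t)=e^{i\la t}\sum_\pm e^{\pm in_k\theta}f_k^\pm(\theta\pm v_kt)+O(\la^{-1/4}\|a_k\|),\label{tr3}\\
f_k^\pm(y)-f_k^\pm(y')=O(\la^{-1/4}\|a_k\|)\quad\text{for }|y-y'|\le C_0/n_k.\label{tr4}
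\end{gather}
Estimate \eqref{tr1} follows from \eqref{tr3}.

Now regard $Q$ as an interval of $\R$, fix $\theta'\in Q$, and let $A_\pm=f_k^\pm(\theta'\pm v_kt)$. For a suitable real $\vartheta$,
\begin{align*}
|A_+e^{in_k\theta}+A_-e^{-in_k\theta}|^2&=(|A_+|-|A_-|)^2+4|A_+A_-|\sin^2(n_k\theta-\vartheta)\\
&\ge m_k(\theta',t)\sin^2(n_k\theta-\vartheta).
\end{align*}
If $c=c(C_0)$ is small, the part of $Q$ where $|\sin(n_k\theta-\vartheta)|<c\de$ has measure at most $\de|Q|/2\le|S\cap Q|/2$. Hence
\[
|S\cap Q|\,m_k(\theta',t)\le C\de^{-2}\int_{S\cap Q}|A_+e^{in_k\theta}+A_-e^{-in_k\theta}|^2\df\theta.
\]
Together with \eqref{tr3} and \eqref{tr4}, this proves \eqref{tr2}.
\end{proof}

We turn to the radial motion. For real $n$ with $|n|<\la$, define the return time $T_n$ and the phase $\Phi$ by
\begin{equation}\label{Phi}
T_n=\frac{2L\la}{\sqrt{\la^2-n^2}},\qquad \Phi(\tau,n)=2L\sqrt{\la^2-n^2}+(\tau-\la)T_n-2\pi\beta.
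\end{equation}
Let $\tau_n$ be the number for which $\Phi(\tau,n)=(\tau-\tau_n)T_n$.

\begin{lemma}\label{L-ret}
Fix $v_0\in(0,1)$. For large $\la$, for $|n|\le v_0\la$, and for $t$ in a fixed bounded interval,
\[
g_n(t)=e^{i\tau_nt}\gamma_n(t)+O(\la^{-1/2}\|a^n\|),
\]
where $\gamma_n$ is $T_n$-periodic and $c\|a^n\|^2\le\int_0^{T_n}|\gamma_n|^2\df t\le C\|a^n\|^2$. The constants are positive and independent of $n$, $\la$ and the packet.
\end{lemma}

\begin{proof}
Expand $\mu_k=(\la_{nk}^2-n^2)^{1/2}$ around $\la_{nk}=\la$, and use \eqref{McM}. This gives
\[
\Phi(\la_{nk},n)=2L\mu_k-2\pi\beta+O(\Delta^2/\la)=2\pi k+O(\Delta^2/\la).
\]
Thus $\la_{nk}=\tau_n+2\pi k/T_n+O(\Delta^2/\la)$, and $g_n$ has $O(\Delta)$ terms. Take $\gamma_n(t)=\sum_kc_ka_{nk}e^{2\pi ikt/T_n}$. The error is $O(\Delta^{5/2}\la^{-1}\|a^n\|)$. Both $T_n$ and the $c_k$ that occur are bounded above and below, so Parseval's identity gives the bounds on $\gamma_n$.
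\end{proof}

These two lemmas reduce the observation of a packet to the recovery of its trace on all of $\Gamma$.

\begin{lemma}\label{L-full}
Let $I$ be a bounded interval with $|I|>T_S$. Every packet of sufficiently large frequency satisfies
\[
\|a\|^2\le C\|g\|^2_{L^2(\T\times I)}+C\|u\|_{L^2(\omega_S\times I)}^2.
\]
\end{lemma}

\begin{proof}
Choose $v_0\in(0,1)$ with $v_0|I|>\ell(S)$ and $|I|(1-v_0^2)^{1/2}>2L$. If $|n|\le v_0\la$, then $T_n<|I|$. So Lemma \ref{L-ret} gives
\[
\sum_{|n|\le v_0\la}\|a^n\|^2\le C\|g\|_{L^2(\T\times I)}^2.
\]
The remaining coefficients have $v_k>v_0$, by \eqref{nk}.

Divide $\T$ into $\lceil\la\rceil$ equal arcs $Q$. Let $F$ be the part of $S$ lying in those arcs for which $|S\cap Q|\ge|Q|/2$. The step function formed by the averages of $\one_S$ over the arcs tends to $\one_S$ in $L^1(\T)$ as the mesh tends to zero. Hence
\begin{equation}\label{dens}
|S\setminus F|\to0\quad\text{as }\la\to\infty.
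\end{equation}
Since $\min\{v_0|I|,2\pi\}>\ell(S)$, compactness gives $c_0>0$ such that every arc of this length meets $S$ in measure at least $2c_0$. For large $\la$ and $v_k>v_0$, it follows that $\int_I\one_F(y\mp v_kt)\df t\ge c_0$ for all $y$. Consequently
\[
\iint_{F\times I}m_k\df\theta\df t=\sum_\pm\int_\T|f_k^\pm(y)|^2\int_I\one_F(y\mp v_kt)\df t\df y\ge2\pi c_0\|a_k\|^2.
\]
Apply \eqref{tr2} with $\de=1/2$, and absorb the error term. We get $\|a_k\|^2\le C\|u_k\|^2_{L^2(S\times I)}$ for $v_k>v_0$. Summing over these $k$ finishes the proof.
\end{proof}

\section{Observability}\label{S3}

\subsection{A motivating example and the lower bounds}

Fix a unit vector $\be=(v,\kappa)$ with $v,\kappa>0$, a point $(\theta_0,t_0)\in\T\times\R$, and $b\in[\frac12,1)$. Fix also a nonzero smooth function $\varrho$ with compact support in the unit disc. With $\sigma=\la^b$ and $\xi_{nk}=(n,\widetilde\mu_k)$, consider the solution
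\begin{equation}\label{beam}
\vp=\sum_{n,k}\varrho\Big(\frac{\xi_{nk}-\la\be}\sigma\Big)e^{i(n(\theta-\theta_0)-\la_{nk}(t-t_0))}\phi_k(r).
\end{equation}
For large $\la$ its frequencies lie in $[\la/2,2\la]$, and
\begin{equation}\label{beamE}
E_0(\vp)\asymp\sigma^2\la^2,\qquad E_{-s}(\vp)\ge(2\la)^{-2s}E_0(\vp).
\end{equation}
This solution follows a ray which meets $\Gamma$ at the times and angles
\[
t_m=t_0+2Lm/\kappa,\qquad\theta_m=\theta_0+v(t_m-t_0),\qquad m\in\Z.
\]
It is focused at the reflection $m=0$. Put
\[
\cE(\theta,t)=\int_0^1\big(|\vp|^2+|\pt_t\vp|^2+A\nabla\vp\cdot\nabla\overline\vp\big)\df r.
\]

\begin{lemma}\label{L-beam}
Fix $T,d,\epsilon>0$. The following estimates hold uniformly for $\theta\in\T$ and $0\le t\le T$, as $\la\to\infty$.

(i) $\int_0^T\cE(\theta,t)\df t\le CE_0(\vp)$.

(ii) $\cE(\theta,t)=O(\la^{-\infty})$ if $|\theta-\theta_0-v(t-t_0)|\ge d$.

(iii) $\pt_r\vp(\theta,1,t)=O(\la^{-\infty})$ if $(\theta,t)$ is at distance at least $\la^\epsilon/\sigma$ from $(\theta_0,t_0)$, and at distance at least $\la^\epsilon\sigma/\la$ from each $(\theta_m,t_m)$ with $m\ne0$.
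\end{lemma}

\begin{proof}
After a translation, $\theta_0=t_0=0$ and $t$ ranges over a bounded interval. Write $\vp=\sum_k\vp_k(\theta,t)\phi_k(r)$. Then
\begin{equation}\label{cE}
\cE=\sum_k\big((1+\mu_k^2)|\vp_k|^2+|\pt_t\vp_k|^2+|\pt_\theta\vp_k|^2\big).
\end{equation}
For fixed $k$ and large $\la$, the frequencies in $\vp_k$ satisfy $\la_{n+1,k}-\la_{nk}\ge v/2$. Exponentials with uniformly separated frequencies satisfy Bessel's inequality on bounded intervals. This proves (i).

We next prove (iii). By \eqref{McM}, for each $N$,
\[
\pt_r\vp(\theta,1,t)=\la\sum_{n,k}q\Big(\frac{\xi_{nk}-\la\be}\sigma\Big)e^{i(n\theta-t|\xi_{nk}|)}+O(\la^{-N}).
\]
Here $q$ depends on $N$, $\la$ and $t$. It is supported in the unit disc, and each of its derivatives is bounded uniformly in $\la$ and $t$. By Poisson summation, the modulus of the sum is at most
\[
C\sigma^2\sum_{l,m\in\Z}\Big|\int q(y)e^{i\sigma\psi_{lm}(y)}\df y\Big|,\qquad
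\psi_{lm}(y)=y\cdot X_{lm}-\frac t\sigma|\la\be+\sigma y|,
\]
where $X_{lm}=(\theta-2\pi l,2Lm)$. We have
\[
\nabla\psi_{lm}=X_{lm}-t\be+O(|t|\sigma/\la),
\]
and all derivatives of $\psi_{lm}$ of order at least two are $O(|t|\sigma/\la)$.

The number $D_{lm}=|X_{lm}-t\be|$ is comparable to the distance from $(\theta-2\pi l,t)$ to $(vt_m,t_m)$. We claim that $|t|\sigma/\la=o(D_{lm})$, uniformly. For $m=0$ this follows from $D_{l0}\ge\kappa|t|$. For $m\ne0$ it follows from the hypothesis. Repeated integration by parts now bounds each integral by $C_{N'}(\sigma D_{lm})^{-N'}$, for any $N'$. Since $\sigma^2\ge\la$, the hypothesis gives $\sigma D_{lm}\ge c\la^\epsilon$ in both cases. Moreover $D_{lm}\ge c(|l|+|m|)$ outside a fixed finite set of indices. Summing proves (iii).

For (ii), apply Poisson summation in $n$ alone to $\vp_k$, $\pt_t\vp_k$ and $\pt_\theta\vp_k$. The rescaled phases have derivatives $\theta-2\pi l-vt+O(\sigma/\la)$, and higher derivatives $O(\sigma/\la)$. The same integration by parts shows that each of the $O(\sigma)$ terms in \eqref{cE} is $O(\la^{-\infty})$.
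\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\widetilde\cO_T$ denote $\cO_T$ with the larger interior integrand. Its interior part is $\iint_{S\times(0,T)}\cE\df\theta\df t$.

{\it Step 1. Proof of (i).} Choose pairwise disjoint open arcs $J_j\subset J$, $j\ge1$. At stage $j$, let $\epsilon=1/(4j)$ and
\[
(T^{(j)},b)=\begin{cases}(j,\ 1/2)&\text{if $j$ is odd},\\ (4L,\ 1-1/j)&\text{if $j$ is even}.\end{cases}
\]
In \eqref{beam}, let $t_0=2L$, and let $\theta_0$ be the midpoint of $J_j$. Take $v>0$ so small that $\theta_0+v(t-t_0)$ stays in the middle third of $J_j$ for $0\le t\le T^{(j)}$. Let $Z_j$ be the union of the open arcs of radius $\la^\epsilon/\sigma$ centered at those $\theta_m$ for which $0\le t_m\le T^{(j)}$. For large $\la$ we have $Z_j\subset J_j$.

Both radii in Lemma \ref{L-beam} (iii) tend to zero. So, for large $\la$, the reflections with $t_m\notin[0,T^{(j)}]$ impose no restriction there. For odd $j$, the two radii are equal. For even $j$, only $t_0$ lies in $[0,4L]$, because $2L/\kappa>2L$. In both cases,
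\[
\pt_r\vp(\theta,1,t)=O(\la^{-\infty})\quad\text{on }(\T\setminus Z_j)\times[0,T^{(j)}].
\]
Use Lemma \ref{L-beam} (i) on $Z_j$, and Lemma \ref{L-beam} (ii) on $\T\setminus J_j$. For every $S$ with $S\cap J_j=Z_j$, we obtain
\[
\widetilde\cO_{T^{(j)}}(\vp)\le C_j\la^{\epsilon-b}E_0(\vp),
\]
where $C_j$ is independent of $\la$ and $S$. Fix $\la=\la_j\ge j$ so large that all of this holds and $C_j\le\la_j^\epsilon$. Call the resulting solution $\vp^{(j)}$, and put $Z=\bigcup_jZ_j$.

If $S\cap J=Z$, then \eqref{beamE} gives, for every $j$,
\[
\frac{\widetilde\cO_{T^{(j)}}(\vp^{(j)})}{E_{-s}(\vp^{(j)})}\le4^s\la_j^{2s+1/(2j)-b}.
\]
The right side tends to zero along odd $j$ if $s<1/4$, and along even $j$ if $s<1/2$. Since $T^{(j)}\to\infty$ along odd $j$, this proves (i).

{\it Step 2. Proof of (ii).} Take $b=1/2$ and $\be=(\ell(S),2L)/T_S$. Then $vT<\ell(S)$ and $2L/\kappa=T_S>T$. Choose $t_0$ with $t_0<0<T<t_1$. Choose $\theta_0$ so that, for $0\le t\le T$, the point $\theta_0+v(t-t_0)$ lies in an open arc that meets $S$ in a null set. By Lemma \ref{L-beam} (ii) and (iii), with $\epsilon=1/4$, the observations on $\omega_S$ and on all of $\Gamma$ are $O(\la^{-\infty})$. By \eqref{beamE}, inequality \eqref{obs} fails for every $s$.
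\end{proof}

\subsection{Cut-off decomposition}

We now show that the examples above are the worst possible. For a packet $u$ and a bounded open interval $I$, put
\[
\cB=\|g\|_{L^2((\T\setminus S)\times I)},\qquad \cD=\|u\|_{L^2(\omega_S\times I)}=\Big(\sum_k\|u_k\|^2_{L^2(S\times I)}\Big)^{1/2}.
\]

\begin{theorem}\label{T3}
Suppose that $s=1/2$ and $|I|>T_S$, or that $s=1/4$ and $|I|>\max\{T_S,4L\}$. There are $C$ and $\la_0$ such that every packet of frequency $\la\ge\la_0$ satisfies
\[
\|a\|^2\le C\cB^2+C\la^{2s}\cD^2.
\]
\end{theorem}

The case $s=1/2$ is immediate. The sum $g=\sum_kc_ku_k$ has $O(\la)$ terms, so $\|g\|^2_{L^2(S\times I)}\le C\la\cD^2$, and Lemma \ref{L-full} applies. Until the end of Section \ref{S3.4} we treat $s=1/4$.

Choose open intervals $I_0\Subset I_1\Subset I_2\Subset I_3\Subset I$ with $|I_0|>\max\{T_S,4L\}$. Choose $\chi\in C_c^\infty(I_1)$ with $0\le\chi\le1$ and $\chi=1$ on $I_0$, and put
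\[
G=\chi(t)g.
\]
Norms and inner products of functions without a subscript refer to $L^2(\T\times\R)$. By \eqref{hid2}, $\|G\|\le C\|a\|$. Fix an integer $M\ge8$ with
\begin{equation}\label{M}
12\pi/M\le\dist(I_3,\R\setminus I).
\end{equation}
Let $\de\in(0,\frac12)$ be a small parameter. Constants below may depend on $\alpha$, $S$, the intervals, the fixed cut-offs and $M$. They do not depend on $\de$, $\la$, the packet, or the dyadic number $h$ introduced next. We always assume that $\la$ is large in terms of $\de$.

We first decompose in frequency. Let $h$ range over the numbers $1,\frac12,\frac14,\dots$ with $h\ge\la^{-1/4}$, and let $h_*$ be the smallest of them. Put
\[
\de_h=\de h^{1/20},\quad\text{so that}\quad \sum_h\de_h\le C\de\quad\text{and}\quad\de_h\ge\de\la^{-1/80}.
\]
Let $p\in C_c^\infty(-2,2)$ be even, nonincreasing on $[0,\infty)$, and equal to $1$ on $[-1,1]$. Define
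\[
p_h(n)=p\Big(\frac n{h\la}\Big)-p\Big(\frac{2n}{h\la}\Big),\qquad p_*(n)=p\Big(\frac{2n}{h_*\la}\Big).
\]
Let $P_h$ and $P_*$ be the corresponding Fourier multipliers in $\theta$. Then $g=P_*g+\sum_hP_hg$. The functions $p_h$ are nonnegative, their sum is at most $1$, and at most two of them are nonzero at any point.

These multipliers can be replaced by cut-offs in $k$, which commute with restriction to $S$. Indeed, \eqref{nk} gives $|p_h(n)-p_h(n_k)|\le C\la^{-3/4}(\la\Delta)^{1/2}\le C\la^{-1/5}$, and the same bound holds for $p_*$. Put
\[
g^h=\sum_kc_kp_h(n_k)u_k,\qquad g^*=\sum_kc_kp_*(n_k)u_k.
\]
Applying \eqref{hid2} to the differences, we get
\begin{equation}\label{swap}
\|P_hg-g^h\|_{L^2(\T\times I)}+\|P_*g-g^*\|_{L^2(\T\times I)}\le C\la^{-1/5}\|a\|.
\end{equation}
Only indices with $h/2\le v_k\le2h$ occur in $g^h$.

We next decompose the circle. For each $h$, divide $\T$ into $M/h$ equal arcs $W$, called \emph{windows}, starting from $\theta=0$. Divide each window into $\lceil\la h^2\rceil$ equal arcs $Q$, called \emph{cells}. The length of a window is comparable to the angular distance that a wave in $g^h$ travels in unit time. The length of a cell is comparable to its angular wavelength $1/(h\la)$. Define
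\[
F_h=\bigcup\{S\cap Q\colon |S\cap Q|\ge\de_h|Q|\}.
\]
Call a window \emph{heavy} if
\[
|F_h\cap W|\ge\de_h\la^{-1/2}.
\]
For $1\le i\le4$, let $iW$ be the arc concentric with $W$ of length $i|W|$, and let $H_h^i$ be the union of the arcs $iW$ over all heavy windows. Choose $\zeta_h(\theta)$ with values in $[0,1]$, equal to $1$ on $H_h^1$, vanishing outside $H_h^2$, and with Lipschitz constant at most $C/h$. Finally put
\[
X_h=F_h\setminus H_h^1,\qquad G_h=(1-\zeta_h)\one_{F_h}G.
\]
Then $G_h$ vanishes for $\theta\notin X_h$, and
\begin{equation}\label{X}
|X_h\cap W|\le\de_h\la^{-1/2}\quad\text{for every window }W.
\end{equation}

\subsection{Preliminary estimates}

The interior observation controls the trace near the heavy windows.

\begin{lemma}\label{L-heavy}
If $\de$ is small enough, then for every $h$,
\[
\|\zeta_hP_hG\|^2\le C\de_h^{-4}h\la^{1/2}\cD^2+C\de_h\|a\|^2.
\]
\end{lemma}

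\begin{proof}
In this proof, $k$ ranges over the indices with $h/2\le v_k\le2h$.

{\it Step 1. Transport.} Let $W$ be heavy, $\theta\in W$ and $\theta'\in4W$. Then $|\theta-\theta'|/v_k\le12\pi/M$. Shifting time in each of the two terms of $m_k$, and using \eqref{M}, we find
\[
\int_{I_3}m_k(\theta',t)\df t\le\int_Im_k(\theta,t)\df t.
\]
Average over $\theta\in F_h\cap W$. Apply \eqref{tr1} on the left, and apply \eqref{tr2} with $C_0=M$ to each cell on the right. Since $W$ is heavy, this gives
\[
\int_{I_3}|u_k(\theta',t)|^2\df t\le C\de_h^{-3}\la^{1/2}\|u_k\|^2_{L^2((S\cap W)\times I)}+C\de_h^{-2}\la^{-1/2}\|a_k\|^2.
\]
Integrate over $\theta'\in4W$, and sum over the heavy windows and over $k$:
\begin{equation}\label{h1}
\sum_k\|u_k\|^2_{L^2(H_h^4\times I_3)}\le C\de_h^{-3}h\la^{1/2}\cD^2+C\de_h^{-2}\la^{-1/2}\|a\|^2.
\end{equation}

{\it Step 2. Local orthogonality.} Put $R=1/\de_h$. Fix a Schwartz function $\Psi$ on $\R^2$ with integral $1$ and with Fourier transform supported in $[-1,1]^2$. Let $\Theta$ be the convolution of $\one_{H_h^3\times I_2}$, viewed as a periodic function of $\theta$, with $R^2h^{-1}\Psi(R\theta/h,Rt)$. Then $|\Theta|\le C$. If $\de$ is small, the decay of $\Psi$ gives
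\begin{equation}\label{Theta}
|\Theta|\ge\frac12\ \text{ on }H_h^2\times I_1,\qquad |\Theta|\le\frac C{R(1+|t|)}\ \text{ outside }H_h^4\times I_3.
\end{equation}

Let $(n',\tau)\in\Z\times\R$ lie in the support of the Fourier transform of $\Theta u_k$. Then $|n'-n|\le R/h$ and $|\tau-\la_{nk}|\le R$ for some index $(n,k)$ of the packet. Since $|n|\le2h\la$ and $R/h^2\le\la$, we get
\[
|\tau^2-n'^2-\mu_k^2|\le8\la R.
\]
So the indices $k$ that contribute at a given point $(n',\tau)$ have $\mu_k^2$ in an interval of length $16\la R$. Because $\mu_{k+1}^2-\mu_k^2\ge c\mu_k$ and $\mu_k\le\la$, these indices satisfy
\[
\sum c_k^2\le C\la^{-1}\sum\mu_k\le CR.
\]
Plancherel's theorem, the Cauchy--Schwarz inequality and \eqref{Theta} now give
\[
\|g^h\|^2_{L^2(H_h^2\times I_1)}\le4\|\Theta g^h\|^2\le CR\sum_k\|\Theta u_k\|^2
\le CR\sum_k\|u_k\|^2_{L^2(H_h^4\times I_3)}+\frac CR\|a\|^2.
\]
In the last step we used $\int_\T|u_k|^2\df\theta=2\pi\|a_k\|^2$ for all $t$. Insert \eqref{h1} and use \eqref{swap}. The lemma follows, since $\de_h^{-3}\la^{-1/2}+\la^{-2/5}\le\de_h$ for large $\la$.
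\end{proof}

It follows that only $G_h$ can escape both observations.

\begin{lemma}\label{L-rem}
The functions $Y_h=P_h(G-G_h)$ satisfy
\[
\sum_h\|Y_h\|^2\le C\cB^2+C\de^{-4}\la^{1/2}\cD^2+C\de\|a\|^2.
\]
\end{lemma}

\begin{proof}
By Poisson summation, the convolution kernel of $P_h$ is bounded by $Ch\la(1+h\la|\theta|)^{-3}$. Any translate of this majorant varies by a bounded factor on each cell. The set $S\setminus F_h$ fills a fraction at most $\de_h$ of each cell. So the integral of the translate is at most $C\de_h$ over $S\setminus F_h$, and at most $C$ over $\T$. Schur's test gives the first of the operator bounds
\[
\|P_h\one_{S\setminus F_h}\|_{L^2\to L^2}\le C\de_h^{1/2},\qquad
\|[P_h,\zeta_h]\|_{L^2\to L^2}\le\frac C{h^2\la}\le C\la^{-1/2}.
\]
The second follows from the same kernel bound and the Lipschitz bound on $\zeta_h$. Now write
\[
G-G_h=\zeta_hG+(1-\zeta_h)\one_{\T\setminus S}G+\one_{S\setminus F_h}(1-\zeta_h)G.
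\]
Commuting $P_h$ with $\zeta_h$ in the first two terms, we obtain
\[
\|Y_h\|\le\|\zeta_hP_hG\|+\|P_h(\one_{\T\setminus S}G)\|+C\de_h^{1/2}\|a\|.
\]
Square and sum over $h$. The result follows from Lemma \ref{L-heavy} and from
\[
\sum_h\|P_h(\one_{\T\setminus S}G)\|^2\le\cB^2,\qquad\sum_h\de_h^{-4}h=\de^{-4}\sum_hh^{4/5}\le C\de^{-4}.\qedhere
\]
\end{proof}

\subsection{Dispersive argument}\label{S3.4}

The next lemma is the only place where the condition $|I_0|>4L$ is used.

\begin{lemma}\label{L-disp}
For every $h$, we have $\|P_hG\|^2\le C\|Y_h\|^2+C\de_h\|a\|^2$.
\end{lemma}

\begin{proof}
Since $|I_0|>4L$, there is $h_0\in(0,\frac14]$, independent of $\la$ and $\de$, such that
\begin{equation}\label{two}
2T_n<|I_0|\quad\text{for }|n|\le2h_0\la.
\end{equation}

{\it Step 1. The case $h>h_0$.} There are finitely many such $h$, and their windows do not depend on $\la$. As in \eqref{dens}, $|S\setminus F_h|\to0$ as $\la\to\infty$. So, for large $\la$, every window with $|S\cap W|>0$ is heavy. Then $X_h$ is a null set, $G_h=0$, and $P_hG=Y_h$. From now on let $h\le h_0$.

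{\it Step 2. The trace repeats itself.} On functions $f=\sum_{|n|\le\la/2}f_n(t)e^{in\theta}$, define an isometry $U$ by
\[
(Uf)_n(t)=e^{-i\tau_nT_n}f_n(t+T_n).
\]
It is the Fourier multiplier $e^{i\Phi(\tau,n)}$, with $\Phi$ as in \eqref{Phi}. By Lemma \ref{L-ret},
\[
\langle UP_hG,P_hG\rangle=2\pi\sum_np_h(n)^2\Big(\int\chi(t)\chi(t+T_n)|\gamma_n(t)|^2\df t+O(\la^{-1/2}\|a^n\|^2)\Big).
\]
By \eqref{two}, the nonnegative function $\chi(t)\chi(t+T_n)$ equals $1$ on a full period of $\gamma_n$. Using Lemma \ref{L-ret} again, and then \eqref{hid2}, we find
\begin{equation}\label{d1}
\operatorname{Re}\langle UP_hG,P_hG\rangle\ge c\sum_np_h(n)^2\|a^n\|^2\ge c'\|P_hG\|^2.
\end{equation}

{\it Step 3. The part carried by $X_h$ does not repeat itself.} We claim that
\begin{equation}\label{d2}
|\langle UP_hG_h,P_hG_h\rangle|\le C\de_h\|a\|^2.
\end{equation}
Take the Fourier transform in $t$. For fixed $\tau$, the operator $UP_h^2$ is convolution on $\T$ with
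\[
K_\tau(\theta)=\frac1{2\pi}\sum_{|n|\le2h\la}p_h(n)^2e^{i(n\theta+\Phi(\tau,n))}.
\]
Suppose first that $|\tau-\la|\le2\Delta$. For $|n|\le2h\la\le\la/2$, formula \eqref{Phi} gives
\[
|\pt_n\Phi|\le C_1h,\qquad c\la^{-1}\le-\pt_n^2\Phi\le C\la^{-1}.
\]
The total variation of $p_h^2$ is bounded. Summation by parts and Lemma \ref{L-vdC} therefore give
\[
|K_\tau(\theta)|\le C\la^{1/2}\ \text{ for all }\theta,\qquad |K_\tau(\theta)|\le C/h\ \text{ for }|\theta|\ge2C_1h.
\]
An arc of radius $2C_1h$ meets a bounded number of windows, and there are $M/h$ windows in all. By \eqref{X} and $h\ge\la^{-1/4}$,
\[
\sup_\theta\int_{X_h}|K_\tau(\pm(\theta-y))|\df y\le C\la^{1/2}\cdot\de_h\la^{-1/2}+Ch^{-2}\de_h\la^{-1/2}\le C\de_h.
\]
By Schur's test, convolution with $K_\tau$ has norm at most $C\de_h$ from $L^2(X_h)$ to $L^2(X_h)$. So the frequencies $|\tau-\la|\le2\Delta$ contribute at most $C\de_h\|G\|^2$ to the left side of \eqref{d2}.

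For the other frequencies, note that $|\widehat{G_h}(\theta,\tau)|\le|\widehat G(\theta,\tau)|$ and
\[
\widehat G(\theta,\tau)=\sum_{n,k}c_ka_{nk}e^{in\theta}\widehat\chi(\tau-\la_{nk}).
\]
If $|\tau-\la|>2\Delta$, then $|\tau-\la_{nk}|\ge|\tau-\la|/2$. Since $\widehat\chi$ decays rapidly and $\Delta=\la^{1/20}$, these frequencies contribute $O(\la^{-\infty})\|a\|^2$. This proves \eqref{d2}.

{\it Step 4. Conclusion.} Since $P_hG_h=P_hG-Y_h$, estimates \eqref{d1} and \eqref{d2} give
\[
c'\|P_hG\|^2\le C\de_h\|a\|^2+2\|Y_h\|\,\|P_hG\|+\|Y_h\|^2.
\]
Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} for $s=1/4$]
By Lemmas \ref{L-rem} and \ref{L-disp},
\begin{equation}\label{high}
\|G-P_*G\|^2\le2\sum_h\|P_hG\|^2\le C\cB^2+C\de^{-4}\la^{1/2}\cD^2+C\de\|a\|^2.
\end{equation}
We estimate $P_*G$ separately on $\T\setminus S$ and on $S$. First,
\[
\|\one_{\T\setminus S}P_*G\|\le\cB+\|G-P_*G\|.
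\]
Next, the indices in $g^*$ satisfy $n_k\le h_*\la\le2\la^{3/4}$. Hence $0\le\la-\mu_k\le n_k^2/\la\le4\la^{1/2}$, and there are only $O(\la^{1/2})$ of them. Thus $|g^*|^2\le C\la^{1/2}\sum_k|u_k|^2$ pointwise, and \eqref{swap} yields
\[
\|\one_SP_*G\|^2\le C\la^{1/2}\cD^2+C\la^{-2/5}\|a\|^2.
\]
Therefore $\|G\|^2$ is also bounded by the right side of \eqref{high}, with a larger $C$. Lemma \ref{L-full}, applied on $I_0$, gives
\[
\|a\|^2\le C\cB^2+C\de^{-4}\la^{1/2}\cD^2+C\de\|a\|^2.
\]
Since $C$ does not depend on $\de$, we may fix $\de$ so small that the last term is absorbed.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Let $(s,T)$ be as in either case of the theorem. Choose $T'<T$ and an interval $I\Subset(0,T')$ to which Theorem \ref{T3} applies with this $s$. Both sides of \eqref{obs} are continuous in the energy norm. So we may assume that the sum \eqref{exp} is finite.

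{\it Step 1. High frequencies.} Choose $\rho\in C_c^\infty(-1,0)$ with $\rho=1$ on $[-\frac34,-\frac14]$. Put $\rho_\la(\tau)=\rho((\tau-\la)/\Delta)$ and $D_t=-i\pt_t$. Then $u=\rho_\la(D_t)\pt_t\vp$ is a packet of frequency $\la$, with
\[
a_{nk}=i\la_{nk}\rho_\la(\la_{nk})b_{nk}^+,\qquad g=i\la^{-1}D_t\rho_\la(D_t)\pt_r\vp|_{r=1}.
\]
Let $\chi_1\in C_c^\infty(0,T')$ equal $1$ near $\overline I$. The convolution kernels of $\rho_\la(D_t)$ and $\la^{-1}D_t\rho_\la(D_t)$, together with their first two derivatives, are $O(\la^{-\infty}|t|^{-2})$ outside any fixed neighborhood of $t=0$.

Write $\vp=\pt_{tt}\widetilde\vp$, where $\widetilde\vp=-\cA^{-1}\vp$ is a solution with energy $E_{-2}(\vp)$. Consider the contributions of $(1-\chi_1)\pt_t\vp$ to $u$ and of $(1-\chi_1)\pt_r\vp$ to $g$, for $t\in I$. Integrate by parts twice in the convolutions. Then apply conservation of energy and \eqref{hid} to $\widetilde\vp$ on unit time intervals. This shows that both contributions have $L^2$ norm $O(\la^{-\infty})E_{-2}(\vp)^{1/2}$. Hence Theorem \ref{T3} gives, for $\la\ge\la_0$,
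\begin{align*}
\la^{-2s}\sum_{n,k}|\la_{nk}\rho_\la(\la_{nk})b^+_{nk}|^2
&\le C\|\la^{-1}D_t\rho_\la(D_t)(\chi_1\pt_r\vp)\|^2_{L^2(\Gamma_S\times\R)}\\
&\quad+C\|\rho_\la(D_t)(\chi_1\pt_t\vp)\|^2_{L^2(\omega_S\times\R)}+C\la^{-2}E_{-2}(\vp).
\end{align*}

We may take $\la_0$ so large that $\la/2\le\tau\le\la$ on the support of $\rho_\la$. The integral $\int_{\la_0}^\infty|\rho_\la(\tau)|^2\la^{-1/20}\df\la$ is then bounded above for all $\tau$, and bounded below by a positive constant for $\tau\ge\la_0$. Integrate the last inequality against $\la^{-1/20}\df\la$, and use Plancherel's theorem. Apply the same argument to $\overline\vp$ to treat the coefficients $b_{nk}^-$. The frequencies below $\la_0$ are controlled by $E_{-2}(\vp)$, so
\[
E_{-s}(\vp)\le C\cO_{T'}(\vp)+CE_{-2}(\vp).
\]
If $\vp$ contains only modes with $\la_{nk}>\Lambda$, then $E_{-2}(\vp)\le\Lambda^{2s-4}E_{-s}(\vp)$. For a fixed large $\Lambda$, it follows that \eqref{obs} holds in time $T'$ for all such solutions.

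{\it Step 2. The remaining frequencies.} Only finitely many time frequencies $\pm\la_{nk}$ lie in $[-\Lambda,\Lambda]$. We add them one at a time, as in \cite{Haraux}. Suppose that \eqref{obs} holds in time $T''$ for the solutions whose time frequencies lie in a set $\Sigma$. Let $\tau_*\notin\Sigma$ be another time frequency; note that $\tau_*\ne0$. Consider
\[
\vp=\psi+e^{i\tau_*t}V,
\]
where $\psi$ has its frequencies in $\Sigma$ and $\cA V=\tau_*^2V$. For $\epsilon>0$, put
\[
\vp^\sharp(t)=\vp(t)-\frac1\epsilon\int_0^\epsilon e^{-i\tau_*t'}\vp(t+t')\df t'.
\]
This operation removes the term containing $V$. The set of time frequencies is discrete, so the coefficients of $\psi$ are multiplied by numbers bounded away from zero. Hence
\begin{equation}\label{Har}
E_{-s}(\psi)\le CE_{-s}(\vp^\sharp)\le C\cO_{T''}(\vp^\sharp)\le C\cO_{T''+\epsilon}(\vp).
\end{equation}

Take $\chi_2\in C_c^\infty(0,T'')$ with integral $1$. Then
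\[
i\tau_*V=\int\chi_2e^{-i\tau_*t}\pt_t\vp\df t+\int\pt_t\big(\chi_2e^{-i\tau_*t}\big)\psi\df t.
\]
Since $s\le1$, we have $\sup_t\|\psi(t)\|^2_{L^2(\Omega)}\le CE_{-s}(\psi)$. So \eqref{Har} gives
\[
\|V\|^2_{L^2(\omega_S)}\le C\cO_{T''+\epsilon}(\vp).
\]
The coefficients of $V$ in the basis $(\phi_k)$ are trigonometric polynomials in $\theta$, and $|S|>0$. Thus $\|\cdot\|_{L^2(\omega_S)}$ is a norm on the finite-dimensional eigenspace that contains $V$. Together with \eqref{Har}, this proves \eqref{obs} in time $T''+\epsilon$ for the frequency set $\Sigma\cup\{\tau_*\}$.

Choose $\epsilon$ so small that the finitely many increments add up to at most $T-T'$. Then \eqref{obs} holds in time $T$ for all solutions, which proves Theorem \ref{T1}.\qed

\end{document}
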